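# A Randomized Interior Proximal Extragradient Method for the Linear Monotone Complementarity Problem with $O(n^{1/2-c})$ Newton Systems per Digit.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a randomized method for solvable linear monotone complementarity problems of order $n$. The expected number of Newton systems needed to reach accuracy $\epsilon$ is $O(n^{1/2-c})$, with $c=1/40000$, times a logarithm of $1/\epsilon$, of the size of the data, and of the norm of a smallest solution. A Newton system is a linear system with one right-hand side whose matrix is $M+D$ or its transpose, where $M$ is the matrix of the problem and $D$ is positive diagonal. No strictly feasible point and no bound on the solutions are required. Only Newton systems are counted. The auxiliary computations, which do not access $M$, are assumed exact and are not charged, and no gain in running time is claimed.

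## 1 Introduction.

We study the Linear Monotone Complementarity Problem (LMCP): given $b\in\mathbb R^n$ and a positive semi-definite, not necessarily symmetric, matrix $M$, find $x$ such that

$$x\ge0,\quad Mx+b\ge0,\quad\langle x,Mx+b\rangle=0.\tag{1}$$

We assume that the solution set $S^*$ is non-empty and write $d_0=d(0,S^*)$. An *$\epsilon$-solution* is a pair $(x,y)\ge0$ with $\|Mx+b-y\|\le\epsilon$ and $\langle x,y\rangle\le\epsilon$. Interior point methods are usually compared by the number of *Newton systems* they solve. By this we mean systems

$$(M+D)u=v\quad\text{or}\quad(M+D)^Tu=v,\qquad D\text{ positive diagonal}.$$

Sicre and Svaiter [13, Theorem 5.5] combined path-following with hybrid proximal extragradient steps [14]. Their method finds an $\epsilon$-solution with

$$O\left(\sqrt n\log\frac{n+\sqrt{\nu n}}{\lambda_0\epsilon}+\frac{\nu\,d(\bar x^0,S^*)^2}{\sqrt n}\right)\tag{2}$$

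Newton systems, where $\nu,\lambda_0,\bar x^0$ are its initial parameters. Embedding techniques [7, 18] move the size of the solution inside the logarithm, but keep the factor $\sqrt n$. This factor is also present in the recent bounds for sufficient matrices [9]. It has been lowered for special classes, such as linear programs of small rank [8], some flow problems [10], and symmetric M-matrices [16]. For linear programs, Jiang, Kyng, and Zöcklein [5] need only logarithmically many iterations, but each of them inverts a matrix. We know of no earlier bound with an exponent below $1/2$ for the general LMCP.

We prove that an expected number

$$O\left(n^{\frac12-\frac1{40000}}\log\Big(2+\frac{n+\|b\|+\|Me\|+d_0}{\epsilon}\Big)\right)\tag{3}$$

of Newton systems suffices (Theorem 6.5). The algorithm is given $b$ and $Me$, and otherwise accesses $M$ only through Newton systems. Unlike the method of [13], it is randomized and uses transposed systems. Its remaining operations are eigendecompositions, convex programs, and monotone equations with known data. We assume that they are performed exactly and we do not count them. Thus (3) bounds the number of accesses to $M$, and not the running time.

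After scaling, a central point with a constant fraction of the current gap has $\ell_1$-norm $O(n)$. Only $O(\sqrt n)$ of its coordinates can be as large as $\sqrt n$, and these are the ones that slow down an extragradient method. The large coordinates already found can be rescaled in the Newton system. The next few can be handled with a random sketch of the Newton matrix. The difficulty is that the two groups interact, while the sketch is too expensive to be renewed. Our main new step, Proposition 4.2, removes this interaction by a regret argument.

Several ingredients come from earlier work. The use of the $\ell_1$ bound and of a Bregman geometry to make a long step appears in [5]. Our inner iteration is the mirror-prox method [11], with low-rank corrections learned from failed steps as in [6], and with a metric that decreases as in [3]. We raise the weights of selected coordinates in the spirit of [10, 8], using target following [4]. The set $\mathcal X$ of Section 4 is a relaxation from sparse principal component analysis [17], and matrix regret bounds were used to build certificates in [1].

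The paper is organized as follows. Section 2 introduces a family of monotone operators and two technical lemmas. Section 3 presents a proximal scheme that reduces the gap by a constant factor. Section 4 builds a random metric, and Section 5 uses it to compute the proximal steps. Section 6 contains the algorithm and its complexity analysis. Two proofs are deferred to the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the sum of the absolute values of the entries, and $\Pi[d]=\langle d,\Pi d\rangle$. The vector of ones is $e$. Products, inverses, and maxima of vectors are componentwise, and $\mathbb R^H$ is the space of vectors supported on $H$. We put $L=\ln n$. The symbols $O$ and $\lesssim$ hide absolute constants, $\tilde O$ also hides powers of $L$, and "poly" stands for $n^{O(1)}$. Until Theorem 6.5, $n$ is larger than a suitable absolute constant.

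## 2 Reflections and Newton Steps.

In this section we associate with the LMCP a family of monotone operators that can be evaluated with one Newton system.

For $z=(x,y)\in\mathbb R^{2n}$ let $Jz=(y,x)$ and $\Gamma(z)=\langle x,y\rangle$. The coordinates exchanged by $J$ form a *pair* $\{j,\bar j\}$. Let $\mathcal A=\{z\mid y=Mx+b\}$ and $\mathcal L=\{z\mid y=Mx\}$. By monotonicity, $\Gamma$ is convex on $\mathcal A$ and

$$\langle Jz,z'\rangle\le\Gamma(z)+\Gamma(z'),\qquad z,z'\in\mathcal A.\tag{4}$$

A *scaling* is a vector $s\in\mathbb R^{2n}_{++}$ with $s_js_{\bar j}=1$ for all $j$. Put $S=\operatorname{diag}(s)$, $D=\operatorname{diag}(s_1,\dots,s_n)$, $\|d\|_s^2=S[d]$, and $J_s=S^{-1}J$. Note that $J_s^2=I$ and $\|J_sd\|_s=\|d\|_s$.

Let $p_s(z)$ be the point of $\mathcal A$ for which $z-p_s(z)$ has the form $(t,-Dt)$. Its first block is $(M+D)^{-1}(Dx+y-b)$. Define

$$G_s(z)=J\big(2p_s(z)-z\big),$$

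and let $\Pi_s$ be the symmetric part of the Jacobian of $G_s$. For symmetric $\Pi$ put $F_s(\Pi)=\Pi+\frac12(\Pi J_s-J_s^T\Pi)$.

**Lemma 2.1.** *For any scalings $s$ and $s'$:*

*i) $G_s(z)=Jz$ on $\mathcal A$, and $\langle G_s(z),z\rangle\ge2\Gamma(p_s(z))$ for all $z$;*

*ii) the Jacobian of $G_s$ is $F_s(\Pi_s)$, we have $0\preceq\Pi_s\preceq2S$, and a product with $\Pi_s$ costs two Newton systems;*

*iii) if $s\le Ws'$, then $\Pi_s\preceq4W\Pi_{s'}$;*

*iv) $S^{-1/2}\Pi_sS^{-1/2}-\Pi_e$ is determined by $s$ and by the rows and columns of $(M+I)^{-1}$ whose indices $i$ satisfy $s_i\ne1$.*

**Proof.** With $p=p_s(z)$ we have $\langle G_s(z),z\rangle=\langle Jp,p\rangle+\|z-p\|_s^2$, which gives i).

Multiply the coordinates by $S^{1/2}$ and then pass to $(x-y,x+y)/\sqrt2$. Then $J$ becomes $\operatorname{diag}(-I,I)$ and $\mathcal L$ becomes $\{(Qv,v)\}$, where $Q=2D^{1/2}(M+D)^{-1}D^{1/2}-I$. By monotonicity $\|Q\|\le1$. The Jacobian and $\Pi_s$ become

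$$\begin{bmatrix}I&-2Q\\0&I\end{bmatrix},\qquad\begin{bmatrix}I&-Q\\-Q^T&I\end{bmatrix}.$$

Item ii) follows by multiplication, and iv) follows from the Woodbury formula.

For iii), the first identity of the proof with $b=0$ gives $p\in\mathcal L$ such that $\Pi_{s'}[d]=\langle Jp,p\rangle+\|d-p\|_{s'}^2$. It also gives $\Pi_s[p]=\langle Jp,p\rangle$. Since $W\ge1$, we get $\Pi_s[d]\le2\Pi_s[p]+4\|d-p\|_s^2\le4W\Pi_{s'}[d]$. ∎

The next lemma, proved in the Appendix, produces a feasible point that is large in one coordinate of each prescribed pair.

**Lemma 2.2.** *Let $z^0\in\mathcal A$ satisfy $z^0\ge e$ and $\Gamma(z^0)\le2n$. Let $\mathcal I$ be a set of pairs and let $\Theta\ge1$ satisfy $2\Theta^2|\mathcal I|\le n$. A deterministic procedure computes, with $O(1+\Theta\sqrt{|\mathcal I|})$ Newton systems, a positive $\tilde z\in\mathcal A$ such that $\Gamma(\tilde z)\le4n$ and $\max\{\tilde z_j,\tilde z_{\bar j}\}\ge\Theta$ for each pair in $\mathcal I$.*

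We call this a *separation* of $\mathcal I$. In each pair, the coordinate where $\tilde z$ is larger is declared *free* and the other one *blocked*. Ties are broken by a fixed rule.

For $\Pi\succeq0$ and a subspace $\mathcal V$, define $\Pi/\mathcal V$ by $(\Pi/\mathcal V)[d]=\min_{v\in\mathcal V}\Pi[d-v]$. The matrix $\Pi-\Pi/\mathcal V$ is positive semi-definite, has rank at most $\dim\mathcal V$, and is determined by the restriction of $\Pi$ to $\mathcal V$ as a linear map. The next lemma bounds the number of useful enlargements of $\mathcal V$.

**Lemma 2.3.** *Let $N\succ0$ and $0\preceq\Pi\preceq\Lambda N$, with $\Lambda\ge2$. Suppose that $\Pi[d]\le N[d]$ on a subspace of codimension $c$. If $\mathcal V_1\subset\mathcal V_2\subset\cdots$, and if $d_i\in\mathcal V_{i+1}$ and $(\Pi/\mathcal V_i)[d_i]>2N[d_i]$ for $i=1,\dots,r$, then $r\le c\log_2\Lambda$.*

**Proof.** Let $y_i$ be the normalized component of $\Pi^{1/2}d_i$ orthogonal to $\Pi^{1/2}\mathcal V_i$. The $y_i$ are orthonormal. The matrix with entries $\langle y_i,\Pi^{1/2}d_j\rangle$ is triangular, and its squared determinant is at least $2^r\prod N[d_i]$. At most $c$ singular values of $\Pi^{1/2}N^{-1/2}$ exceed $1$, and none exceeds $\sqrt\Lambda$. By Hadamard's inequality, the same squared determinant is at most $\Lambda^c\prod N[d_i]$. ∎

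## 3 The Interior Proximal Scheme.

A positive $z\in\mathcal A$ is *$\mu$-centered* if $xy\ge\mu e$ and $\Gamma(z)\le2n\mu$. In this section we describe a *phase*, which turns a $\mu$-centered point into a $\mu/3$-centered point. We leave open, for now, how its proximal steps are computed.

Let $(x^0,y^0)$ be the given point. Multiply each $x_i$ by $\sqrt{y_i^0/(\mu x_i^0)}$ and each $y_i$ by $\sqrt{x_i^0/(\mu y_i^0)}$. This preserves monotonicity and the class of Newton systems. Hence we may assume that $\mu=1$ and that the given point satisfies $z^0\ge e$. Since $z^0$ is strictly feasible, there is a positive $z^*\in\mathcal A$ with $x^*y^*=e/2$ [7]. By Lemma 2.1 and (4),

$$G_s(z^*)=\tfrac12(z^*)^{-1}\ \text{ for every }s,\qquad\|z^*\|_1\le3n.$$

All parameters are expressed in terms of $\beta=n^{1/30000}$, so that $n^{1/4}=\beta^{7500}$:

$$\begin{gathered}\alpha=\beta\sqrt n,\quad W=\beta^5,\quad\kappa=W^2,\quad\ell=W^3,\quad\delta=\beta^{-60},\quad T=\lceil\alpha L^3/\ell\rceil,\\ m=\beta^{190}\sqrt n,\quad R=\lceil\beta^{370}\rceil,\quad q=\lceil\beta^{-380}\sqrt n\rceil,\quad k=\beta^{-1900}\sqrt n,\\ \sigma=\beta^{1970},\quad\omega=\kappa\sigma,\quad\Theta=\beta^{4300}.\end{gathered}$$

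We maintain a point $z\ge0$, a shift $a\ge\max\{e,z\}$, and weights $\omega_j\in\{1,\omega\}$. Initially $z=0$, $a=e$, and $\omega_j=1$. The function $\phi_a(z)=\alpha\sum_j\omega_j(z_j+a_j)\ln(z_j+a_j)$ has Bregman distance

$$D_a(v,z)=\alpha\sum_j\omega_j\int_{v_j}^{z_j}\frac{t-v_j}{t+a_j}\,dt\ \ge\ \frac\alpha4\sum_j\frac{\omega_j(v_j-z_j)^2}{\max\{v_j,z_j,a_j\}},\qquad v,z\ge0.\tag{5}$$

It is convex in $z$. The next lemma shows that the shift can be raised at no cost.

**Lemma 3.1.** *For $v,z\ge0$, replacing $a$ by $\max\{a,z\}$ increases neither $D_a(v,z)$ nor*

$$\Phi(v)=D_a(v,z)+\frac\alpha{32}\sum_j\omega_j(a_j-4v_j)_+.$$

**Proof.** The derivative of the integral in (5) with respect to $a_j$ is $-\int_{v_j}^{z_j}(t-v_j)(t+a_j)^{-2}dt\le0$. If $4v_j\le a_j\le z_j$, the interval $[a_j/2,a_j]$ alone makes it at most $-1/32$. ∎

Two operations change the state.

*Marking* an unmarked coordinate $j$ sets $z_j=0$, $a_j=1$, and $\omega_j=\omega$. Marks are permanent within the phase.

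A *proximal step* with scaling $s$ uses the function $f(u)=\ell^{-1}D_a(u,z)-\frac12\sum_j\ln u_j$. A point $z^+>0$ is *valid* if its *residual* $\xi=G_s(z^+)+\nabla f(z^+)$ satisfies

$$\|\xi\|(1+\|z^+\|)\le2^{-L^2/10}.$$

The step replaces $z$ by a valid $z^+$ and $a$ by $\max\{a,z^+\}$. A point with $\xi=0$ exists, because $G_s$ is monotone and affine and $f$ is a supercoercive barrier.

Until Lemma 6.1, where it is verified, we assume the following.

**(A)** There are between $1$ and $\beta^{2310}$ separations, each made from $z^0$ on at most $\beta^{430}\sqrt n$ pairs. Only blocked coordinates are marked.

**Proposition 3.2.** *Consider at most $T$ proximal steps, with arbitrary scalings and with markings between them.*

*i) At all times $\sum_j\omega_ja_j=\tilde O(n)$. The increases of the $a_j$ during the steps add up to $\tilde O(n)$.*

*ii) The sum of $D_a(z^+,z)+\ell\,\Pi_s[z^+-z^*]$ over the steps is $\tilde O(\alpha n)$.*

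*iii) After $T$ steps, a $1/3$-centered point is obtained with $T$ more Newton systems.*

**Proof.** By (4), each separation satisfies $\Theta\sum_{j\text{ blocked}}z_j^*\le5n$. Hence (A) gives $\omega\sum_{j\text{ marked}}(z_j^*+1)\le n$.

Let $\Psi$ be $\Phi(z^*)$ plus, for each marked $j$, the value that $\frac\alpha{32}(a_j-4z_j^*)_+$ had just before the marking. The initial value of $\Psi$ and its increases at markings add up to $O(\alpha nL)$. In a step, for every $v\ge0$,

$$\ell\big\langle G_s(z^+)-\tfrac12(z^+)^{-1}-\xi,\ z^+-v\big\rangle=D_a(v,z)-D_a(v,z^+)-D_a(z^+,z).\tag{6}$$

For $v=z^*$ the left-hand side is at least $\ell\,\Pi_s[z^+-z^*]-o(1/T)$. Summing and using Lemma 3.1 we obtain ii), and also $\Psi=O(\alpha nL)$ at all times. This gives i).

Let $\bar z$ and $\bar p$ be the averages of $z^+$ and of $p_s(z^+)$ over the $T$ steps. The quantity $D_a(0,z)$ starts at $0$, and it does not increase at markings or when $a$ is raised. So (6) with $v=0$, Lemma 2.1 i), and convexity give $\Gamma(\bar p)\le n/2+o(1)$.

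The number $\ln(z_j+a_j)$ stays in $[0,O(L)]$. Between steps it can decrease only once, at the marking of $j$. Hence the differences $(\nabla\phi_a(z^+)-\nabla\phi_a(z))_j$ add up to at most $O(\alpha\omega_jL)$, where $\omega_j$ is the final weight. Averaging the definition of $\xi$ and using Jensen's inequality we get

$$\bar p_{\bar j}\ge p'_{\bar j}-O(\omega_j/L^2),\qquad p'_{\bar j}=\frac12\Big(\bar z_{\bar j}+\frac1{2\bar z_j}\Big).$$

Note that $p'_jp'_{\bar j}\ge1/2$.

Let $\hat z$ be the midpoint of $z^0$ and the average of the points $\tilde z$ of all separations. Then $\hat z\in\mathcal A$, $\Gamma(\hat z)\le4n$, and $\hat z_{\bar j}\ge\omega_j/2$ for every $j$, by (A). The point $(1-1/L)\bar p+\hat z/L$ belongs to $\mathcal A$, dominates $(1-1/L)p'$, and has gap at most $n/2+o(n)$. So it is $1/3$-centered. ∎

## 4 A Random Metric.

The proximal steps will be grouped in *rounds*. In this section we construct the scaling $s$ and the matrix $B$ used in a round. All rounds of a phase share the same random sketches.

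At the start of a round, let $\mathcal K$ be the set of pairs that contain a coordinate with $a_j>\alpha/(4\kappa)$. Separate $\mathcal K$, and let $K$ be the set of its free coordinates. For $j\in K$, let $h_j$ be the least of the numbers $\alpha,2\alpha,4\alpha,\dots$ that is at least $\min\{a_j,\sigma\alpha\}$. Put $h_j=\alpha$ for $j\notin K$. Define a scaling $s^0$ by $s^0_j=\alpha/h_j$ and $s^0_{\bar j}=h_j/\alpha$ for $j\in K$, and by $s^0_j=1$ elsewhere.

In the construction below all vectors are multiplied by $\operatorname{diag}(s^0)^{1/2}$. We write $\Pi$ for the matrix of $\Pi_{s^0}$ in these coordinates, so that $0\preceq\Pi\preceq2I$. Let $P_K$ be the projector onto $\mathbb R^K$, and let

$$\mathcal X=\{X\mid0\preceq X\preceq I,\ \operatorname{tr}X\le k,\ \|X\|_1\le k^{3/2}\},\qquad\|A\|_{\mathcal X}=\frac1k\max_{X\in\mathcal X}|\langle A,X\rangle|.$$

The set $\mathcal X$ contains every orthogonal projector whose range lies in some $\mathbb R^H$ with $|H|\le k$.

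At the start of the phase we draw independent $2n\times q$ matrices $\Omega_t,\Omega'_t$, $t=1,\dots,R$, with independent $N(0,1/q)$ entries, and we multiply them by $\Pi_e$. By Lemma 2.1 iv), the products $\Pi\Omega_t$ and $\Pi\Omega_t'$ are then known once we have the rows and columns of $(M+I)^{-1}$ for the pairs where $s^0\ne1$. The next lemma is proved in the Appendix.

**Lemma 4.1.** *Let $A_1,A_2,A$ be fixed matrices of order $2n$ and norm at most $4$, with $\operatorname{rank}A\le m$. Let $\Omega,\Omega'$ be as above. With probability at least $1-\exp(-2m)$,*

$$\|A_1^T(\Omega\Omega^T-I)A_2\|_{\mathcal X}\le\beta^{-185},\qquad\|A_1^T(\Omega\Omega^TA\,\Omega'\Omega'^T-A)A_2\|_{\mathcal X}\le\beta^{-185}.$$

Below, $\|\cdot\|_\bullet$ is the Schatten norm of index $1+1/L$.

**Metric procedure**

**Iterations:** For $t=1,\dots,R$:

1. Let $X_t$ maximize $\sum_{i<t}\langle\tilde C_i,X\rangle-\frac{\sqrt{RL}}{\delta k}\|X\|_\bullet^2$ over $\mathcal X$. Let $U_t$ be its spectral projector for the eigenvalues above $k/m$, and put $V_t=I-U_t$.

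2. Separate the pairs that contain a coordinate with $(U_t)_{jj}>\delta^4$ and have not yet been separated in this round. Let $P_t$ be the projector onto the coordinates not yet declared free in this round.

3. Consider
$$B_t=V_t\Pi V_t+U_tP_tU_t,$$
$$C_t=\delta^{-1}V_t\Pi P_K\Pi V_t-V_t(\Pi+P_t)U_t-U_t(\Pi+P_t)V_t.$$
Estimate these matrices by replacing $\Pi P_K\Pi$ with $\Omega_t(\Pi\Omega_t)^TP_K(\Pi\Omega'_t)\Omega_t'^T$, and every other $\Pi$ with $(\Pi\Omega_t)\Omega_t^T$.

4. Let $\tilde B_t$ and $\tilde C_t$ be symmetric matrices nearest to these estimates in $\|\cdot\|_{\mathcal X}$, subject to $0\preceq\tilde B_t\preceq2I$ and $\|\tilde C_t\|\le10/\delta$.

**Output:** The matrix $B$ is the average of the $\tilde B_t$, with the rows and columns in $K$ set to zero. The scaling $s$ equals $s^0/W$ on the free coordinates of the round, $Ws^0$ on the blocked ones, and $1$ elsewhere.

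Since $\operatorname{rank}U_t\le m$, step 2 separates at most $m/\delta^4=\beta^{430}\sqrt n$ pairs. We regard $B$ as a quadratic form in the original coordinates, and abbreviate $\|\cdot\|_{s^0}$ by $\|\cdot\|_0$. Then $0\le B[d]\le2\|d\|_0^2$ always holds.

The next proposition shows that the known form $B$ lies essentially between two unknown forms. This holds on $K$ together with any small set of further coordinates.

**Proposition 4.2.** *With probability at least $1/2$, the following holds simultaneously for all possible $(\mathcal K,h)$ with $|\mathcal K|\le\beta^{10}\sqrt n$. Let $H$ be a set of at most $k$ coordinates that are neither in $K$ nor blocked in the round. Then, on a subspace of $\mathbb R^{K\cup H}$ of codimension $O(\delta k)$,*

$$\Pi_s[d]\lesssim W\,B[d]+W^{-1}\|d\|_0^2,\qquad B[d]\lesssim\Pi_{s^0}[d]+\delta\|d\|_0^2.\tag{7}$$

**Proof.** Fix $(\mathcal K,h)$. Separations are deterministic, so $U_t$ and $P_t$ depend only on the sketches of index smaller than $t$. The matrices $B_t$ and $C_t$ satisfy the constraints of step 4. By Lemma 4.1,

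$$\|\tilde B_t-B_t\|_{\mathcal X}\le\delta^2,\qquad\|\tilde C_t-C_t\|_{\mathcal X}\le\delta^2\qquad\text{for all }t,$$

except with probability $O(R\exp(-2m))$. There are at most $\exp(m)$ choices of $(\mathcal K,h)$. So with probability at least $1/2$ these inequalities hold for all of them, and we assume this from now on. We work in the scaled coordinates and denote averages over $t$ by a bar.

Since $U_t$ and $V_t$ are complementary spectral projectors of $X_t$, we have $U_tX_tV_t=0$ and $\|V_tX_tV_t\|\le k/m$. Therefore

$$\langle C_t,X_t\rangle=\delta^{-1}\langle\Pi P_K\Pi,V_tX_tV_t\rangle\le\frac{4|K|k}{\delta m}\le4\delta^2k.$$

Step 1 is the follow-the-regularized-leader rule. If its regularizer is $\lambda$-strongly convex for a norm, its regret is at most the range of the regularizer plus $\lambda^{-1}$ times the sum of the squared dual norms of the $\tilde C_t$ [12, Theorem 2.11]. The function $\frac12\|\cdot\|_\bullet^2$ is $1/L$-strongly convex for $\|\cdot\|_\bullet$ [2]. Moreover $\|X\|_\bullet\le k$ on $\mathcal X$, and the dual norm is at most $3\|\cdot\|$. So the regret is $O(k\sqrt{RL}/\delta)\lesssim R\delta^2k$. It follows that

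$$\langle\bar C,X\rangle\lesssim\delta^2k\qquad\text{for all }X\in\mathcal X.$$

Put $C'_t=P_tU_t+U_tP_t$. A coordinate of $H$ that is not free after iteration $t$ has not been separated, so it satisfies $(U_t)_{jj}\le\delta^4$. Hence the $H\times H$ block of $P_tU_t$ has Frobenius norm at most $\delta^2\sqrt k$, and nuclear norm at most $\delta^2k$.

We conclude that the $H\times H$ blocks of $\bar C$, $\bar C'$, $B-\bar B$, and $\bar B-B$ each have positive eigenvalues that add up to $O(\delta^2k)$. So there is a subspace of $\mathbb R^H$ of codimension $O(\delta k)$ on which these four forms are at most $\delta\|u\|^2$. Take $u$ in this subspace, $v\in\mathbb R^K$, and $d=u+v$. Note that $B[d]=B[u]$.

Using $u=U_tu+V_tu$ we obtain the identity

$$B_t[u]=\langle V_tu,\Pi d\rangle-\langle P_K\Pi V_tu,v\rangle+\langle u,P_tU_tu\rangle-\langle V_tu,(\Pi+P_t)U_tu\rangle.$$

The first term is at most $\frac12B_t[u]+\frac12\Pi[d]$. The second is at most $\frac\delta2\|v\|^2+\frac1{2\delta}\|P_K\Pi V_tu\|^2$. Hence

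$$B_t[u]\le\Pi[d]+\delta\|v\|^2+C_t[u]+C'_t[u].$$

Averaging gives the second inequality in (7).

For the first one, write $d$ as the sum of $V_tu+P_tU_tu$ and $(I-P_t)U_tu+v$. The second vector is supported on free coordinates, where $s=s^0/W$. Apply Lemma 2.1 iii) to the first vector and Lemma 2.1 ii) to the second. This gives

$$\Pi_s[d]\le32W\,B_t[u]+8W^{-1}\|d\|^2.$$

To conclude, average over $t$ and use $W\delta\le W^{-1}$. ∎

## 5 The Extragradient Runs.

In this section we compute a proximal step from given $z$, $a$, and $s$. Two subspaces $\mathcal U$ and $\mathcal V$ are kept during a round, and $\Pi_s$ is known on $\mathcal V$. A *fast* run uses $g=\beta^2$ and $B'=\kappa B/\mathcal U$. A *slow* run uses $g=L^{-2}$ and $B'=0$. A run consists of stages.

**Stage from a point $u^0\ge0$**

**Initialization:** Set $u=u^0$ and $a'=\max\{a,u^0\}$.

**Trials:** Repeat until the accepted values of $\gamma$ add up to at least $4\ell L$.

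1. Put $\psi=\phi_{a'}+\frac12B'[\cdot]$ and $\Pi^-=\Pi_s/\mathcal V$. For $\gamma\in(0,g]$, let $w>0$ solve
$$\gamma\big[G_s(u)+F_s(\Pi_s-\Pi^-)(w-u)+\nabla f(w)\big]+\nabla\psi(w)-\nabla\psi(u)=0.$$
Take $\gamma=g$ if this gives $D_\psi(w,u)\le\alpha^2$. Otherwise choose $\gamma$ so that $D_\psi(w,u)=\alpha^2$, and call the trial *short*. Put $\tau=D_\psi(w,u)$.

2. Evaluate $G_s(w)$, which yields $\eta=F_s(\Pi^-)(w-u)$. Let $w'\ge0$ maximize $\langle\eta,w-w'\rangle$ subject to $D_\psi(w',w)\le\tau$.

3. **(a)** If $\gamma\langle\eta,w-w'\rangle>\tau/2$, *reject* the trial. Add $d=w-u$, $d'=w-w'$, $J_sd$, and $J_sd'$ to $\mathcal V$.

   **(b)** Otherwise *accept* it. Replace $u$ by
$$u^+=\arg\min_{u'\ge0}\ \gamma\langle G_s(w)+\nabla f(w),u'\rangle+D_\psi(u',u),$$
and $a'$ by $\max\{a',u^+\}$.

**Output:** The average of the accepted points $w$, with weights $\gamma$.

Here $D_\psi$ is the Bregman distance of $\psi$. The equation in step 1 is monotone and has known data. Its solution is continuous in $\gamma$ and tends to $u$ as $\gamma\to0$, so step 1 is well defined. A trial costs $O(1)$ Newton systems. Each rejection strictly enlarges $\mathcal V$.

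A run performs $\lceil L^2\rceil$ stages. The first starts from $z$, and each later one starts from the previous output. If the last output is $w$, the run returns the point $Z(w)>0$ defined by $\nabla f(Z(w))=-G_s(w)$. A fast run is *interrupted* after $\lceil\ell\rceil$ trials. The *points* of a run are all its vectors $u$, $w$, $w'$, and $u^+$.

For $v>0$ define $E_v(w)=D_a(v,w)+\ell\,\Pi_s[w-v]$. This function is convex in $w$.

**Lemma 5.1.** *i) In a trial, each of $w$, $w'$, and (if accepted) $u^+$, denoted by $\zeta$, satisfies $\sum_j\omega_j(\sqrt{\zeta_j}-\sqrt{a'_j})_+^2\le16\alpha$.*

*ii) Let $v>0$ have residual $\xi$, and let*

$$\Delta=D_a(v,u^0)+\tfrac12B'[u^0-v]+\|\xi\|\sum\gamma\|w-v\|.$$

*Then, at every moment of a stage,*

$$\sum\Big(\frac\gamma\ell E_v(w)+\frac\tau2\Big)+\frac\alpha{32}\sum_j\omega_j\big[(a'_j-4v_j)_+-(a_j-4v_j)_+\big]\le\Delta,\tag{8}$$

*where the unindexed sums run over the accepted trials. The output of the stage satisfies $E_v\le\Delta/(4L)$.*

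**Proof.** Consider an accepted trial. By the convexity of $D_\psi(\cdot,w)$, the test in step 3 implies $\gamma\langle\eta,w-u'\rangle\le\frac12\max\{\tau,D_\psi(u',w)\}$ for all $u'\ge0$. Add the equation of step 1, multiplied by $w-u^+$, to the optimality condition of $u^+$. For every $v\ge0$ this gives

$$\gamma\langle G_s(w)+\nabla f(w),w-v\rangle\le D_\psi(v,u)-D_\psi(v,u^+)-\tfrac12\tau-\tfrac12D_\psi(u^+,w).$$

Taking $v=w$ we get $D_\psi(u^+,w)\le\tau\le\alpha^2$. Item i) now follows from $u\le a'$ and at most two applications of (5).

For $v$ as in ii), the left-hand side is at least $\frac\gamma\ell E_v(w)-\gamma\|\xi\|\|w-v\|$. Summing and using Lemma 3.1 we obtain (8). The last claim follows from the convexity of $E_v$. ∎

Let $\check a$ be the maximum of $a$ and all points of a fast run. By item i) and the triangle inequality,

$$\sum_j\omega_j\big(\sqrt{\check a_j}-\sqrt{a_j}\big)^2\lesssim\ell^2\alpha.\tag{9}$$

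A step that starts with a fast run is completed by a slow run if the fast run is interrupted or returns a point that is not valid. Let $z^+$ be the valid point finally obtained. A *witness* of the fast run is a starting point $u^0$ of one of its stages such that

$$B'[u^0-z^+]>L\,E_{z^+}(u^0).$$

**Lemma 5.2.** *Take $v=z^+$ in the definition of $\Delta$.*

*i) A slow run returns a valid point. The sum of $\Delta$ over its stages is $\tilde O(1+D_a(z^+,z))$.*

*ii) In a fast run without a witness, the sum of $\Delta$ over the stages is $\tilde O(1+E_{z^+}(z))$. If such a run is not interrupted, it returns a valid point.*

*All points of all runs are bounded by* poly.

**Proof.** We use the following observation. The function $f$ is separable, and its second derivatives are at least $\alpha/(\ell(u_j+a_j))$. So if $\|v\|\le\text{poly}$, and $\|w-v\|$ and the residual of $v$ are at most $\varepsilon\le2^{-L^2/5}$, then $\|Z(w)-v\|\le\varepsilon\cdot\text{poly}$. The residual $G_s(Z(w))-G_s(w)$ of $Z(w)$ is then also at most $\varepsilon\cdot\text{poly}$.

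Let $z^\circ$ be the point with zero residual. By Proposition 3.2, both $\|z^\circ\|$ and $D_a(z^\circ,z)$ are at most poly. Apply Lemma 5.1 with $v=z^\circ$ to a slow run. Each stage is finite, its points are bounded by poly, and it at least halves $D_a(z^\circ,\cdot)$. By (5) and the observation, the returned point has residual at most $2^{-L^2/2}\cdot\text{poly}$. So it is valid. The points of fast runs are bounded by (9).

Now take $v=z^+$, with residual $\xi$. The last term of $\Delta$ is at most $\|\xi\|\cdot\text{poly}$. Up to this error, a slow stage has $\Delta=D_a(z^+,u^0)$ and halves this quantity. Up to the same error, a fast stage whose starting point is not a witness has $\Delta\le L\,E_{z^+}(u^0)$ and halves $E_{z^+}$. This proves both bounds on the sums.

Finally, suppose that a complete fast run without a witness returns a point that is not valid. Then $z^+$ comes from a slow run, so $\|\xi\|\le2^{-L^2/2}\cdot\text{poly}$. By the halving and (5), the last output $w$ of the fast run satisfies $\|w-z^+\|\le2^{-L^2/4}\cdot\text{poly}$. The observation shows that $Z(w)$ is valid, which is a contradiction. ∎

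## 6 A Randomized Interior Proximal Extragradient Algorithm.

In this section we assemble a phase, count its Newton systems, and prove (3).

**RIPE algorithm (one phase)**

**Initialization:** Draw the sketches and multiply them by $\Pi_e$. Set $z=0$, $a=e$, and $\omega_j=1$.

**Rounds:** Repeat the following, stopping as soon as $T$ proximal steps have been made.

1. Compute $K$, $h$, $s^0$, $s$, and $B$ as in Section 4. Mark the blocked coordinates that are still unmarked. Set $\mathcal U=\mathcal V=\{0\}$.

2. Make one proximal step with a slow run.

3. Make a proximal step with a fast run, followed by a slow run if necessary. If the fast run has witnesses, choose one of them, $u^0$, and add $u^0-z^+$ to $\mathcal U$.

4. Let $\hat a$ be the maximum of $a$ and all points of the fast runs of this round. Put
$$H=\{j\notin K\mid j\text{ unmarked},\ \hat a_j>\alpha/\kappa\}.$$
If $|H|\le k$, go to 3. Otherwise start a new round.

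**Output:** The point of Proposition 3.2 iii).

We write $a^+$ for the value of $a$ at the end of a round.

**Lemma 6.1.** *There are $\tilde O(\beta^{1926})$ rounds, each with $|\mathcal K|\le\beta^{10}\sqrt n$, and (A) holds.*

**Proof.** Consider the first $\beta^{1930}$ rounds, which contain at most $\beta^{2310}$ separations. By induction on the rounds, (A) holds and Proposition 3.2 i) gives $|\mathcal K|=\tilde O(n\kappa/\alpha)\le\beta^{10}\sqrt n$.

A coordinate of $H$ lies in no pair of $\mathcal K$, so it starts the round with $a_j\le\alpha/(4\kappa)$. If $a_j^+>\alpha/(2\kappa)$, it has grown by at least $\alpha/(4\kappa)$. This happens $\tilde O(n\kappa/\alpha)$ times in all. Otherwise some fast run took it from at most $\alpha/(2\kappa)$ to more than $\alpha/\kappa$. By (9), this happens $O(\ell^2\kappa)$ times per run.

Hence the final sizes of the sets $H$ add up to $\tilde O(n\kappa/\alpha+T\ell^2\kappa)=\tilde O(\beta^{26}\sqrt n)$. Every round but the last ends with $|H|>k$. So the phase ends within $\tilde O(\beta^{1926})$ rounds. ∎

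In the next two lemmas we assume the event of Proposition 4.2. Call a fast run *bad* if it has a witness or is the last fast run of its round. Call a coordinate *large* in a round if $\omega_ja_j^+>\sigma\alpha$. By Proposition 3.2 i) and Lemma 6.1, the numbers of large coordinates add up, over all rounds, to $\tilde O(\beta^{-45}\sqrt n)$. A coordinate that is not large has $a_j\le h_j$ after step 1. If it is also marked, then $a_j^+\le\alpha/\kappa$ and $h_j=\alpha$.

For a round with more than one fast run, we take $\hat a$, $H$, and $\mathcal U$ as they are just before the last fast run, so that $|H|\le k$. We put

$$N=\operatorname{diag}(\alpha\omega_j/\hat a_j),$$

and we split vectors as $d=d^1+d^2$, where $d^1$ is the part on $K\cup H$. Recall that $s^0_j=\alpha/h_j$ on $K\cup H$, and that $s^0\le2\sigma e$. An unmarked $j\notin K\cup H$ has $s_j^0=1$ and $N_{jj}\ge\kappa$.

**Lemma 6.2.** *There are $\tilde O(\beta^{-34}\sqrt n)$ bad runs.*

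**Proof.** In a round, let $\mathcal E$ be the set of coordinates that are large or satisfy $a_j^+>h_j/(\kappa\delta)$. By Proposition 3.2 i), those that are not large number $\tilde O(n\kappa\delta/\alpha)$ over all rounds. So the sizes of the sets $\mathcal E$ add up to $\tilde O(\beta^{-45}\sqrt n)$.

By (9), $\hat a_j\lesssim a_j^++\ell^2\alpha/\omega_j$. For $j\notin\mathcal E$ this gives $\hat a_j\lesssim h_j/(\kappa\delta)$, and $\hat a_j\le\alpha$ if $j$ is marked. Therefore, if $d$ vanishes on $\mathcal E$,

$$\kappa\delta\|d^1\|_0^2+\kappa\|d^2\|_0^2\lesssim N[d].$$

If, in addition, $d^1$ satisfies (7), then Lemma 2.1 yields

$$\kappa B[d]\lesssim\kappa\Pi_{s^0}[d]+\kappa\delta\|d^1\|_0^2+\kappa\|d^2\|_0^2\lesssim(\ell\,\Pi_s+N)[d].$$

This holds on a subspace of codimension $|\mathcal E|+O(\delta k)$.

Consider a witness $u^0$ of a run other than the last, and put $d=u^0-z^+$. By (5), it satisfies $B'[d]>\frac L4(\ell\,\Pi_s+N)[d]$. Lemma 2.3, with $\Lambda=\text{poly}$, shows that $\tilde O(|\mathcal E|+\delta k)$ runs of the round have a witness, apart from the last one. To conclude, sum over the rounds and use $\beta^{1926}\delta k=\beta^{-34}\sqrt n$. ∎

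The values of $\Delta$ for all slow runs and all fast runs that are not bad satisfy

$$\sum\Delta=\tilde O(\alpha n).\tag{10}$$

Indeed, a fast run starts at the result $z$ of a step with the same scaling, and $\Pi_s[z-z^+]\le2\Pi_s[z-z^*]+2\Pi_s[z^+-z^*]$. So (10) follows from Lemma 5.2 and Proposition 3.2 ii).

**Lemma 6.3.** *Apart from those in the last fast run of each round, there are $\tilde O(\sqrt n/\beta)$ rejected trials.*

**Proof.** In a round, let $a^*$ be the maximum of $a^+$ and all points of all its runs. Put $N^*=\operatorname{diag}(\alpha\omega_j/a_j^*)$. Call $j$ *irregular* if it is large or $a_j^*>Lh_j$.

We first count the irregular coordinates over all rounds. The large ones were counted above. By Proposition 3.2 i), $\tilde O(n/\alpha)$ of the others have $a_j^+>2h_j$. Each remaining one exceeds $Lh_j$ at a point of some run, although $a_j,z_j^+\le2h_j$ in that run. By (9), a bad run accounts for $O(\ell^2)$ of them, which gives $\tilde O(\beta^{-4}\sqrt n)$ in all. In any other run, Lemma 5.1 i) shows that $a_j'\ge Lh_j/3$ at some moment. Then $j$ contributes at least $\alpha^2$ to the left-hand side of (8). By (10), this happens $\tilde O(n/\alpha)$ times. The total is $\tilde O(\sqrt n/\beta)$.

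Let $d$ vanish on the irregular coordinates. On the other coordinates we have $N_{jj}^*\ge\alpha\omega_j/(Lh_j)$. Unmarked coordinates have $s_j\le\alpha/h_j$, and marked ones have $s_j\le2W\sigma\le\omega$. Hence

$$\Pi_s[d]+\Pi_s[J_sd]\le4\|d\|_s^2\lesssim L\,N^*[d].\tag{11}$$

Since $N\succeq N^*$, we also have $\|d^1\|_0^2+\kappa\|d^2\|_0^2\lesssim L\,N[d]$. Put $N'=N+\kappa B/\mathcal U$. If, in addition, $d^1$ satisfies (7) and $(B/\mathcal U)[d]=B[d]$, then

$$\Pi_s[d]\lesssim W\,B[d]+W^{-1}\|d^1\|_0^2+W\|d^2\|_0^2\lesssim\frac LW\,N'[d].\tag{12}$$

Thus (11) and (12) hold on a subspace whose codimension is at most the number of irregular coordinates plus $O(\delta k)+\dim\mathcal U$. Over all rounds, these codimensions add up to $\tilde O(\sqrt n/\beta)$.

In a rejected trial, the vectors $d$ and $d'$ of step 3(a) satisfy

$$\frac\tau{2g}<\langle d',\Pi^-d\rangle+\tfrac12\langle d',\Pi^-J_sd\rangle-\tfrac12\langle J_sd',\Pi^-d\rangle.\tag{13}$$

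By (5), both $N^*[d]$ and $N^*[d']$ are at most $4\tau$. In a fast run other than the last, the same bound holds for $N'$.

Call the trial *exceptional* if $d$ or $d'$ violates, by a factor larger than $2$, one of the following bounds with $\Pi^-$ in place of $\Pi_s$:

- the bound on $\Pi_s[d]$ in (11);
- the bound on $\Pi_s[J_sd]$ in (11);
- for a fast run, the bound (12).

We apply Lemma 2.3 to each of the three bounds. For the second one we use the vectors $J_sd$ and the form $N^*[J_s\,\cdot]$. This shows that there are $\tilde O(\sqrt n/\beta)$ exceptional rejected trials.

If the trial is not exceptional, we apply the Cauchy–Schwarz inequality for $\Pi^-$. The right-hand side of (13) is then $O(L\tau)$ in a slow run and $O(L\tau/\sqrt W)$ in a fast run. This contradicts (13), where $g=L^{-2}$ and $g=\beta^2$, respectively. So every rejected trial under consideration is exceptional. ∎

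We can now count the Newton systems of a phase.

**Theorem 6.4.** *The RIPE algorithm turns a $\mu$-centered point into a $\mu/3$-centered point. With probability at least $1/2$ it solves $\tilde O(\sqrt n/\beta)$ Newton systems.*

**Proof.** The first claim follows from Proposition 3.2 and Lemmas 5.2 and 6.1, whatever the sketches are. For the second, assume the event of Proposition 4.2.

The sketches cost $O(Rq)=O(\beta^{-10}\sqrt n)$ systems. A row and a column of $(M+I)^{-1}$ are needed only for pairs in which some $a_j$ exceeds $\alpha$. Computing each of them once costs $\tilde O(n/\alpha)$ systems. The separations cost

$$O\big(\beta^{2310}\,\Theta\,\beta^{215}n^{1/4}\big)=O\big(\beta^{6825}n^{1/4}\big)\lesssim\sqrt n/\beta.$$

Validity tests, witness tests, and the output cost $\tilde O(T)$ systems.

It remains to count the trials. Bad runs contain $\tilde O(\beta^{-19}\sqrt n)$ of them. In the other runs there are $\tilde O(\sqrt n/\beta)$ rejected trials, by Lemma 6.3. There are also $\tilde O(n/\alpha)$ accepted short trials, by (8) and (10).

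All remaining trials are accepted with $\gamma=g$. A fast run has $\tilde O(\ell/\beta^2)$ of them, which gives $\tilde O(T\ell/\beta^2)=\tilde O(\sqrt n/\beta)$ in all. A slow run has $\tilde O(\ell)$ of them. By Lemma 5.2 ii), a slow run opens a round, follows a bad run, or follows an interrupted run that is not bad. The first two cases are covered by Lemmas 6.1 and 6.2. In the third case the interrupted run contains at least $\ell/2$ short or rejected trials, and we charge the slow run to them. ∎

The next theorem is our main result. Its proof uses an artificial variable, as in [7].

**Theorem 6.5.** *Suppose that the LMCP (1) has solutions, and take $\epsilon\in(0,1]$. There is a randomized algorithm that is given $b$, $Me$, and $\epsilon$, accesses $M$ only through Newton systems, and almost surely stops with an $\epsilon$-solution. If its other operations are exact, the expected number of Newton systems it solves is bounded by (3).*

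**Proof.** For bounded $n$, the $n$ columns of $(M+I)^{-1}$ determine $M$. So let $n$ be large. We restart a phase with new sketches whenever it has used $\beta^{-3/4}\sqrt n=n^{1/2-1/40000}$ systems. By Theorem 6.4, the expected cost of a phase is at most twice this number.

Put $\Xi=2+(n+\|b\|+\|Me\|)/\epsilon$. For $\rho=\Xi,\Xi^2,\Xi^4,\dots$, define

$$\pi=1+4\|\rho Me+b\|_\infty,\qquad r=\pi e-\rho Me-b,\qquad\mu_0=\rho\pi.$$

Consider the LMCP of order $n+1$ given by

$$y=Mx+b+x_0r,\qquad y_0=\mu_0+\langle r,\rho e-x\rangle.$$

It is monotone, and each of its Newton systems reduces to two Newton systems for $M$. The point $(x,x_0)=(\rho e,1)$, $(y,y_0)=(\pi e,\mu_0)$ is $\mu_0$-centered. From this point we run phases until the gap $\Gamma$ is at most $\epsilon/(2\sqrt n)$. This takes $O(\log\rho)$ phases. If $x_0\|r\|\le\epsilon$, then $(x,y)$ is an $\epsilon$-solution and we stop. Otherwise we pass to the next $\rho$.

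Suppose that $\rho\ge2d_0$, and take $x^*\in S^*$ with $\|x^*\|=d_0$. The entries of $r$ lie in $[3\pi/4,5\pi/4]$ and $\|x^*\|_1\le n\rho/2$. Hence $\langle r,\rho e-x^*\rangle\ge0$. So $(x^*,0)$ solves the enlarged problem, with $y_0^*\ge\mu_0$. By (4), $x_0\mu_0\le\Gamma$, and therefore $x_0\|r\|\le2\sqrt n\,\Gamma\le\epsilon$. Since $\log\rho$ doubles at each attempt, the total number of phases is $O(\log(\Xi+d_0))$. ∎

Compared with (2), the bound (3) has a smaller power of $n$, and the distance to the solution set enters only through the logarithm. It applies in particular to the optimality conditions of solvable linear and convex quadratic programs in inequality form, with $n$ the number of variables plus constraints.

## 7 Conclusions.

We showed that a randomized method can solve any solvable LMCP with an expected number of Newton systems that is polynomially smaller than $\sqrt n$ per digit of accuracy. The exponent $1/40000$ has not been optimized. The auxiliary problems are expensive and were assumed to be solved exactly, so the method is not proposed for practical use. Finding the best exponent, and a version whose auxiliary computations are cheaper than the Newton systems they save, remain open.

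## 8 Appendix

In this section we prove the two deferred lemmas.

**Proof of Lemma 2.2.** Let $(x,y)\in\mathcal A$ be positive and let $w\ge e$ satisfy $\|(xy-w)/\sqrt w\|\le1/2$. Then $xy\ge w/2$. The Newton direction is given by $d^y=Md^x$ and $yd^x+xd^y=w-xy$. Since $\langle d^x,d^y\rangle\ge0$,

$$\|d^xd^y\|_1\le\tfrac12\big\|(w-xy)/\sqrt{xy}\big\|^2\le\tfrac14.$$

Along the step the products are $(1-\theta)xy+\theta w+\theta^2d^xd^y\ge e/4$, for $\theta\in[0,1]$. So the full step keeps positivity and reduces the error to at most $1/4$. Increasing $\sqrt w$ by a non-negative vector of norm at most $1/10$ then leaves the error below $1/2$.

Start from $w=x^0y^0$. Move $\sqrt w$ along a segment to the target in which $w_i$ is replaced by $\max\{w_i,2\Theta^2\}$ for the pairs in $\mathcal I$. The segment has length at most $\Theta\sqrt{2|\mathcal I|}$, which gives the bound on the number of steps. At the end, $\frac34w\le xy\le\frac54w$ and $\sum w_i\le3n$. ∎

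**Proof of Lemma 4.1.** Put $\zeta=\sqrt{m/q}$, so that $1\le\zeta^2\le\beta^{570}$, and put $\varepsilon=\sqrt{L/q}$. Let $P$ be the orthogonal projector onto the range of $A$. We use three standard facts [15].

- For fixed $u,v$, with probability at least $1-n^{-3}$ we have $|u^T(\Omega\Omega^T-I)v|\lesssim\varepsilon\|u\|\|v\|$.
- With probability $1-o(1)$, both $\|P\Omega\|$ and $\|A\Omega'\|$ are $O(\zeta)$.
- The $t$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-\exp(-t^2/2)$.

Call $(\Omega,\Omega')$ *good* if the two norm bounds hold, the entries of all matrices $A_i^T(\Omega\Omega^T-I)A_j$ and $A_i^T(\Omega'\Omega'^T-I)A_j$ are $O(\varepsilon)$, and the entries of the second matrix of the lemma are $O(\zeta\varepsilon)$.

A random pair is good with probability at least $1/2$. For the last condition, write the matrix as

$$A_1^T(\Omega\Omega^T-I)A\Omega'\Omega'^TA_2+A_1^TA(\Omega'\Omega'^T-I)A_2,$$

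condition on $\Omega'$, and note that the columns of $A\Omega'\Omega'^TA_2$ have norm $O(\zeta)$. For a good pair, both errors in the lemma are $O(\zeta\varepsilon\sqrt k)$, because $\|X\|_1\le k^{3/2}$ on $\mathcal X$.

By the third fact, with probability at least $1-\exp(-2m)$ the actual pair lies within Frobenius distance $2\zeta$ of a good pair. The second estimate has the form $Y_1^TY_0Y_2$, where

$$Y_1=\Omega^TA_1,\qquad Y_0=\Omega^TA\Omega',\qquad Y_2=\Omega'^TA_2.$$

Denote by $Y_i^\circ$ the corresponding matrices of the good pair. Then $\|Y_i-Y_i^\circ\|_F\lesssim\zeta$ for $i=1,2$, while $\|Y_0\|$ and $\|Y_0-Y_0^\circ\|_F$ are $O(\zeta^2)$.

Fix $X\in\mathcal X$ and $i\in\{1,2\}$. Since $Y_i^{\circ T}Y_i^\circ$ differs from $A_i^TA_i$ by $O(\varepsilon)$ in each entry,

$$\|Y_i^\circ X^{1/2}\|_F^2\lesssim k,\qquad\|X^{1/2}Y_i^{\circ T}Y_i^\circ X^{1/2}\|_F\lesssim\sqrt k+\varepsilon k^{3/2}.$$

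For the second bound we used $\operatorname{tr}(XYXY)\le\|X\|_1^2\max|Y_{ij}|^2$, valid for symmetric $Y$. It follows that $\|Y_iX^{1/2}\|_F\lesssim\sqrt k$, and, by the Cauchy–Schwarz inequality, that $\|Y_1^\circ XY_2^{\circ T}\|_F\lesssim\sqrt k+\varepsilon k^{3/2}$. Changing $Y_1$, $Y_2$, and $Y_0$ one at a time, in this order, we obtain

$$|\langle Y_1^TY_0Y_2-Y_1^{\circ T}Y_0^\circ Y_2^\circ,X\rangle|\lesssim\zeta^3\sqrt k+\zeta^2\varepsilon k^{3/2}.$$

The first estimate is treated in the same way, with $Y_0=I$ and $Y_2=\Omega^TA_2$. Hence both errors are $O(\zeta^3/\sqrt k+\zeta^2\varepsilon\sqrt k)=\tilde O(\beta^{-190})$. ∎
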